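# Imitation-Based Navigation May Waste Almost All the Capacity of a Traffic Network

Claude

*Autonomous unpublished manuscript*

**Abstract.** Navigation systems are expected to spread traffic over all the available road capacity. Bianchin and Pasqualetti modeled their effect by coupling traffic flows with imitation (replicator) dynamics, and showed that an equilibrium exists whenever the demand is below the min-cut capacity. We ask whether this demand is actually delivered. We consider acyclic networks with one origin, one destination, constant demand, finite flow capacities, unlimited storage, and all paths initially in use.

Suppose first that congested links report their current queueing delay. For parallel routes, we derive a closed-form effective capacity below which every trajectory delivers the demand. When the routes have identical capacities the threshold is exact: above it, for every imitation rate, some trajectory that starts from an empty network has linearly growing queues. The fraction of the min-cut capacity guaranteed on all networks of $N$ parallel routes is $(1+o(1))\sqrt{\ln N/(2N)}$. Among acyclic topologies, chains of parallel links are the only ones that always deliver every demand below the min-cut capacity. Finally, with steeper latencies at the bottlenecks, we construct networks in which an open set of trajectories delivers an arbitrarily small fraction of the demand, at arbitrarily low load.

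## I. Introduction

A road network can carry at most its min-cut capacity, and it approaches this limit only if traffic is spread over its routes. Much of this spreading is now done by navigation apps, which report current travel times and leave the choice to the drivers. Bianchin and Pasqualetti [1] described the resulting feedback loop by coupling a dynamic traffic model with replicator dynamics, in which drivers imitate the users of faster paths. They proved that the loop has an equilibrium whenever the demand is below the min-cut capacity, and inferred that imitation lets a network transfer the largest admissible demand. They also observed that trajectories may oscillate. This leaves a basic question open: when traffic does not settle, is the demand still delivered?

In this work we show that it may not be, and we quantify the loss. Consider a route that narrows. A burst of vehicles first queues on its wide links, where it adds little to the reported travel time, and reaches the bottleneck only later. The route therefore attracts too much traffic and then becomes very slow. Imitation remembers this, and the route is avoided long after it has emptied. The other routes are flooded in turn, and the bursts can grow geometrically while capacity stands idle.

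*Related Work.* Imitation in routing games without traffic dynamics was studied in [2]. Coupled models have been analyzed by passivity [3], under slow logit updates [4], [5], and on parallel links with designed signals [6]. These works focus on convergence and oscillations. With limited storage, recommendations can leave demand unserved at equilibrium [7]. Here the equilibrium serves all the demand, and the loss is purely dynamic.

Several other routing rules do achieve the min-cut capacity with a single destination. They include monotone distributed routing [8] and dynamic equilibria with perfect foresight [9]. A recent preprint [10] reports the same for the instantaneous equilibria of [11], where drivers react to current delays without memory. Instability below capacity is classical in multiclass queueing networks [12], [13]. It also arises among competing no-regret queues with local feedback [14], [15]. Our model has a single class of vehicles, and drivers have undelayed information on entire paths.

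*Contribution.* We make three contributions. The first two assume that congested links report their queueing delay.

First, we give an explicit demand threshold below which parallel routes deliver all the demand (Theorem 3.1). For routes with identical capacities, a divergent solution exists above this threshold for every imitation rate (Theorem 3.4). Together these results determine the worst-case usable fraction of the capacity of $N$ parallel routes, including its asymptotic constant (Corollary 3.7).

Second, we characterize the acyclic topologies on which imitation always achieves the min-cut capacity. Every other topology admits capacities for which an open set of solutions diverges (Theorem 4.1).

Third, with a standard steeper latency at the bottlenecks, we show that an almost complete loss of throughput can occur on an open set of initial conditions (Theorem 4.2).

*Organization.* Section II presents the model and its fluid limit. Section III treats parallel routes, and Section IV treats general topologies and steeper latencies. Section V gives numerical examples, and Section VI concludes.

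*Notation.* For a vector $x\ge0$, $\|x\|$ is the sum of its entries. We write $f\asymp g$ if $f/g$ is bounded above and below by positive constants.

## II. Model of traffic network

### A. Traffic flows and path selection

We use the model of [1] on an acyclic multigraph $\mathcal G=(\mathcal V,\mathcal L)$. Link $i$ goes from $o_i$ to $d_i$. A constant demand $\lambda>0$ enters at $o$ and is bound for $d$. Let $\mathcal P$ be the set of paths from $o$ to $d$. We assume that every node and link lies on one of them.

Link $i$ has density $x_i\ge0$, outflow $f_i(x_i)$ and latency $\ell_i(x_i)$. Path $p$ has latency $\ell_p=\sum_{i\in p}\ell_i$ and demanded flow $y_p$, with $\sum_py_p=\lambda$. Put

$$y_i^l=\sum_{p\ni i}y_p,\qquad r_i(y)=\frac{y_i^l}{\sum_{j:\,o_j=o_i}y_j^l},\qquad \bar\ell=\frac1\lambda\sum_py_p\ell_p .$$

For an imitation rate $\eta>0$, the dynamics are

$$\dot x_i=r_i(y)\Big(\lambda\mathbf 1_{\{o_i=o\}}+\sum_{j:\,d_j=o_i}f_j(x_j)\Big)-f_i(x_i),\qquad \dot y_p=\eta\,y_p(\bar\ell-\ell_p).\tag{1}$$

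Throughout, a *solution* has $y_p>0$ initially for all $p$.

**Assumption 1.** Each $f_i$ is Lipschitz and increasing, with $f_i(0)=0$ and finite capacity $C_i=\sup f_i$. Each $\ell_i$ is positive, nondecreasing and locally Lipschitz.

**Assumption 2.** For every link, $\ell_i(x)/x\to1/C_i$ as $x\to\infty$.

**Remark 2.1 (*Meaning of Assumption 2*).** The assumption says that a heavily congested link reports the time needed to discharge its queue. It holds for the travel time $x/f_i(x)$ used in [5], and for a free-flow time plus $x/C_i$. Both descriptions apply to

$$f_i(x)=\frac{C_ix}{C_i+x},\qquad \ell_i(x)=1+\frac{x}{C_i}.\tag{2}$$

As is well known (see, e.g., [16]), the replicator equation can be integrated:

$$y_p=\lambda\,\frac{e^{-\eta(b_p+z_p)}}{\sum_qe^{-\eta(b_q+z_q)}},\qquad z_p=\sum_{i\in p}z_i,\qquad \dot z_i=\ell_i(x_i).\tag{3}$$

We call $z_i$ and $z_p$ *scores*. The initial scores and the constant offsets $b_p$ encode the initial value of $y$. Densities grow at most linearly, so solutions exist for all future times.

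### B. Throughput

Let $C_{\rm cut}$ be the min-cut capacity. By conservation of mass, the amount delivered by time $t$ is $\lambda t-\|x(t)\|+\|x(0)\|$.

**Definition 2.2 (*Transfer and divergence*).** A solution *transfers the demand* if $\|x(t)\|/t\to0$. It *diverges* if $\liminf_{t\to\infty}\|x(t)\|/t>0$.

### C. Fluid model of heavy congestion

We use the method of fluid limits [13], [17], with densities and time of order $s$ and scores of order $s^2$.

A *fluid solution* consists of locally Lipschitz functions $X_i\ge0$ and $Z_i$, together with inflows $u_i\ge0$ and outflows $v_i\in[0,C_i]$. Flow is conserved at every node other than $d$, with $\lambda$ injected at $o$. For almost every time:

- **(F1)** $\dot X_i=u_i-v_i$, and $v_i=C_i$ if $X_i>0$.
- **(F2)** $\dot Z_i=X_i/C_i$.
- **(F3)** $u_i=0$ unless $i$ begins a $Z$-shortest path from $o_i$ to $d$.

Since $\dot X_i=0$ almost everywhere on $\{X_i=0\}$, we have

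$$v_i\ge\min\{u_i,C_i\}.\tag{4}$$

Condition (F1) also gives the usual reflection formula

$$X_i(t)=\max\Big\{X_i(0)+\int_0^t(u_i-C_i),\ \max_{0\le t'\le t}\int_{t'}^t(u_i-C_i)\Big\}.\tag{5}$$

Thus the queues on links in series are Lipschitz functions, in the uniform norm, of the initial queues and the cumulative inflow. We write $Z_p=\sum_{i\in p}Z_i$ and $L_p=\dot Z_p=\sum_{i\in p}X_i/C_i$.

**Lemma 2.3 (*Fluid limits*).** Let Assumptions 1 and 2 hold, fix $\eta>0$, and let $s_k\to\infty$. Let $(x^k,z^k)$ be solutions with bounded offsets such that $(x^k(0)/s_k,\,z^k(0)/s_k^2)$ is bounded. Then a subsequence of $(x^k(s_kt)/s_k,\ z^k(s_kt)/s_k^2)$ converges to a fluid solution, uniformly on bounded intervals.

*Proof.* All flows are bounded. Along a subsequence, the scaled densities therefore converge locally uniformly, the flows converge weakly-$*$, and the scaled initial scores converge. The conservation laws pass to the limit. Where $X_i>0$, the unscaled density tends to infinity and its outflow tends to $C_i$, which gives (F1). Assumption 2 gives (F2).

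Suppose that at time $t$ link $i$ does not begin a shortest path from $o_i$. In any path through $i$, replace the part after $o_i$ by a shortest one. Near time $t$ and for large $k$, this lowers the unscaled score by at least $\delta s_k^2$, for some $\delta>0$. By (3), $r_i\le|\mathcal P|\,e^{-\eta\delta s_k^2+O(1)}\to0$. This proves (F3). ∎

## III. Throughput of parallel routes

In this section, $\mathcal G$ consists of $N\ge2$ *routes* that meet only at $o$ and $d$. Route $p$ has capacity $c_p=\min_{i\in p}C_i$, so $C_{\rm cut}=\sum_pc_p$. By (4), a nonempty fluid route discharges at rate at least $c_p$.

### A. Effective capacity

Consider a route with $c_p<\lambda$ whose links have capacities $C_1,\dots,C_k$, in order of travel. Let $\gamma_0=\lambda$ and $\gamma_j=\min\{\gamma_{j-1},C_j\}$. Define

$$a_p=\sum_{j=1}^k\Big(\frac{\gamma_{j-1}}{\gamma_j}-1\Big),\qquad K_p=\frac1{a_p}\sum_{j=1}^k\Big(\frac{\gamma_{j-1}}{\gamma_j}-1\Big)\frac{\lambda^2}{\gamma_{j-1}\gamma_j},\qquad \hat c_p=\frac{\lambda}{K_p}.\tag{6}$$

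If $c_p\ge\lambda$, set $\hat c_p=c_p$. We call $\hat c_p$ the *effective capacity* of the route at demand $\lambda$.

**Theorem 3.1 (*Guaranteed transfer*).** Let Assumptions 1 and 2 hold on a network of parallel routes. If $\lambda<\sum_p\hat c_p$, then for every $\eta>0$ every solution transfers the demand.

The proof rests on the fact that a burst at full rate is the worst input for a route.

**Lemma 3.2 (*Response of a route*).** Consider an initially empty fluid route of capacity $c<\lambda$, with latency $L$ and constants $a,K,\hat c$ as in (6).

(i) Suppose the inflow is a *pulse*, equal to $\lambda$ on $[0,T]$ and zero afterwards. Then $L(t)=at$ on $[0,T]$, $L$ is concave on $[T,\lambda T/c]$, and the route is empty from time $\lambda T/c$ on. Moreover, $\int_0^\infty L=KaT^2/2$.

(ii) We have $\hat c\le c$. Every inflow $0\le u\le\lambda$ with bounded support satisfies $\hat c\int_0^\infty L\le\int_0^\infty uL$, with equality for pulses.

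*Proof.* By induction on $j$, link $j$ stays empty if $C_j\ge\gamma_{j-1}$, and $v_j\le\gamma_j$ in all cases. Put $Q_j=X_1+\dots+X_j$. If $Q_j>0$, then (F1) and (4) give $v_j=\gamma_j$. Thus $Q_j$ is a single queue with inflow $u$ and capacity $\gamma_j$. Also,

$$L=\sum_{j=1}^k\frac{X_j}{\gamma_j}=\frac{Q_k}{c}-\sum_{j<k}\beta_jQ_j,\qquad \beta_j=\frac1{\gamma_{j+1}}-\frac1{\gamma_j}\ge0.\tag{7}$$

Let $I_j=\int_0^\infty Q_j$ and $I_0=0$.

For a pulse, $Q_j=(\lambda-\gamma_j)t$ on $[0,T]$, and $Q_j=\max\{\lambda T-\gamma_jt,0\}$ afterwards. On $[T,\lambda T/c]$ the function $Q_k$ is affine and the other $Q_j$ are convex, so $L$ is concave. Furthermore,

$$I_j=\tfrac12\lambda^2T^2\,(1/\gamma_j-1/\lambda).$$

Substituting into $\int L=\sum_j(I_j-I_{j-1})/\gamma_j$ proves (i). Since $\int uL=\lambda aT^2/2$, pulses give equality in (ii).

For a general inflow, integrating $Q_j\dot Q_j=(u-\gamma_j)Q_j$ yields $\int uQ_j=\gamma_jI_j$. By (7), for any constant $\mu$,

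$$\int_0^\infty(u-\mu)L=\Big(1-\frac\mu c\Big)I_k-\sum_{j<k}\beta_j(\gamma_j-\mu)I_j.\tag{8}$$

Taking $\mu=c$ and a pulse shows that $\hat c\le c$.

By (5), $Q_j(t)/\gamma_j=F_t(1/\gamma_j)$, where

$$F_t(\zeta)=\max_{0\le t'\le t}\Big(\zeta\int_{t'}^tu-(t-t')\Big).$$

The function $F_t$ is convex and vanishes at $1/\lambda$. Hence

$$\frac{Q_j}{\gamma_j}\le\alpha_j\frac{Q_k}{c},\qquad \alpha_j=\frac{1/\gamma_j-1/\lambda}{1/c-1/\lambda}.$$

Multiplying by $u$ and integrating gives $I_j\le\alpha_jI_k$, with equality for pulses.

Now take $\mu=\hat c$ in (8). The coefficients of $I_j$ for $j<k$ are nonpositive, so replacing $I_j$ by $\alpha_jI_k$ gives a lower bound. This bound is $I_k$ times a constant independent of $u$. The constant is zero, because a pulse attains the bound and makes (8) vanish. ∎

*Proof of Theorem 3.1.* For a fixed solution and any $s_k\to\infty$, Lemma 2.3 gives a fluid limit starting from $X=Z=0$. It suffices to prove that every such fluid solution has $X\equiv0$.

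Let $m=\min_pZ_p$, and let $u_p$ be the inflow of route $p$. Almost everywhere, $Z_p=m$ implies $L_p=\dot m$. Thus (F3) gives $\sum_pu_pL_p=\lambda\dot m$.

Apply Lemma 3.2(ii) to the inflows cut off at time $t$. Routes with $c_p\ge\lambda$ stay empty and satisfy the same inequality trivially. We obtain

$$m(t)\sum_p\hat c_p\le\sum_p\hat c_pZ_p(t)\le\int_0^t\sum_pu_pL_p=\lambda\,m(t).$$

Since $\sum_p\hat c_p>\lambda$ and $m\ge0$, we get $m\equiv0$. The same inequalities then give $Z_p\equiv0$ for all $p$, so $X\equiv0$. ∎

By Lemma 3.2(ii), $\hat c_p$ is nonincreasing in $\lambda$, so the condition of Theorem 3.1 defines a threshold on the demand. By (8), $\hat c_p<c_p$ exactly when some $\gamma_j$ lies strictly between $c_p$ and $\lambda$. This is the case in which vehicles can queue upstream of the bottleneck.

**Remark 3.3 (*A signal that restores capacity*).** Suppose every link of route $p$ reports a latency with $\ell_i(x)/x\to1/c_p$, so that vehicles are counted against the bottleneck. Lemma 2.3 holds with the corresponding change in (F2). Now $L=Q_k/c$ and $\int uL=c\int L$. The proof above then shows that parallel routes transfer every demand $\lambda<C_{\rm cut}$.

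### B. Divergence above the effective capacity

**Theorem 3.4 (*Exactness of the threshold*).** Let Assumptions 1 and 2 hold on $N$ parallel routes that have the same sequence of link capacities. Suppose $N\hat c<\lambda<C_{\rm cut}$. Then, for every $\eta>0$, some solution with $x(0)=0$ diverges. If $N=2$, all solutions from a nonempty open set of initial conditions diverge.

We first describe the fluid solutions responsible for divergence. Suppose $c_p<\lambda$ for all $p$, and label the routes by integers modulo $N$.

**Definition 3.5 (*Expanding relay*).** An *expanding relay* is a fluid solution with consecutive *turns* $[t_n,t_{n+1}]$, $n\in\mathbb Z$, of lengths $T_n>0$. Route $n$ is empty at $t_n$ and receives all the demand during turn $n$. In addition:

- **(R1)** $\lambda T_n/c_n<t_{n+N}-t_n$, so each route empties strictly before its next turn.
- **(R2)** Route $n$ alone has the smallest score on $(t_n,t_{n+1})$. At $t_{n+1}$, exactly routes $n$ and $n+1$ have it.
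- **(R3)** $T_{n+N}=\kappa T_n$ for some $\kappa>1$.

During turn $n$ the smallest score rises by the *gap* $g_n=a_nT_n^2/2$. By Lemma 3.2(i), the score of route $n$ rises by $K_ng_n$ between $t_n$ and $t_{n+N}$. Therefore

$$(K_n-1)\,g_n=g_{n+1}+\dots+g_{n+N-1},\tag{9}$$

where $K_n\ge\lambda/c_n>1$.

**Lemma 3.6 (*Relays yield divergent solutions*).** Let Assumptions 1 and 2 hold, and suppose an expanding relay exists. Then the conclusions of Theorem 3.4 hold, whether or not the routes are identical.

*Proof.* Take $b=0$ in (3). A state $\xi$ consists of the densities and the route scores, the latter modulo a common constant. Fluid solutions are invariant under the dilation $s\cdot\xi=(sX,s^2Z)$, with time multiplied by $s$.

Let $\xi^*$ be the state of the relay halfway through turn $0$, and let $g^*=(g_1,\dots,g_{N-1})$ be its gaps. For $g\in\mathbb R^{N-1}$, let $\xi^\circ(g)$ be the empty network with $Z_{n+1}-Z_n=g_n$ for $1\le n<N$.

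*Step 1: the fluid return map.* Start in turn $0$ from a state $\xi$ near $\xi^*$, or in turn $1$ from $\xi=\xi^\circ(g)$ with $g$ near $g^*$. Serve the routes cyclically up to turn $2N$. End each turn when the score of the served route catches up with that of the next route.

From $\xi^*$, this reproduces the relay. From $\xi^\circ(g^*)$ it gives the same turns. Indeed, each route waits at the score it would have after draining, which is at least its score in the relay.

At the end of turn $n$ we have $L_n>0=L_{n+1}$, so the crossing is transversal. By (5), the switching times and states therefore depend continuously on $\xi$, and (R2) persists. By (R1), a route that is draining is nearly empty a fixed time before its next turn. It discharges at rate at least $c_n$, so it is exactly empty when that turn begins.

The construction is thus a fluid solution, and it is the only one from $\xi$. To see this, suppose another one agrees with it up to time $t$. Scores are continuously differentiable, and all ties for the minimum are transversal. Just after $t$, the same route is therefore the unique minimizer in both solutions, and (F3) and (5) extend the agreement.

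Let $g(\xi)=(g_1,\dots,g_{N-1})$ be the resulting gaps. Let $\Theta(\xi)$ be the time needed to reach the middle of turn $N$, and $\Phi(\xi)$ the state at that time. We call this interval a *round*.

Turns $1,\dots,N$ are pulses into empty routes, and (9) determines their lengths from $g(\xi)$. Hence $\Phi(\xi)=\Xi(g(\xi))$, where $\Xi=\Phi\circ\xi^\circ$ is continuous and $\Xi(g^*)=\kappa\cdot\xi^*$. Extend all these maps by dilation. Equation (9), for $n=1,\dots,N$, gives

$$g(\Phi(\xi))=A\,g(\xi)$$

for an invertible matrix $A$ with $Ag^*=\kappa^2g^*$.

Solving (9) backwards shows that all entries of $A^{-1}$ are positive. Since $g^*>0$, its Perron root is $\kappa^{-2}$. Let $\pi>0$ be the left Perron vector with $\pi^{\mathsf T}g^*=1$. The restriction $B$ of $\kappa^2A^{-1}$ to $\mathcal E=\ker\pi^{\mathsf T}$ has spectral radius less than one. Choose a norm $|\cdot|$ on $\mathcal E$ in which $B$ has operator norm at most $\vartheta<1$.

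Define the *scale* and the *shape* of a state by

$$s(\xi)=\sqrt{\pi^{\mathsf T}g(\xi)},\qquad \theta(\xi)=g(\xi)/s(\xi)^2-g^*\in\mathcal E.$$

Then $s(\Phi(\xi))=\kappa s(\xi)$ and $\theta(\Phi(\xi))=B^{-1}\theta(\xi)$.

*Step 2: the true return map.* Let $\mathcal K$ be the set of all dilates of a small compact neighborhood of $\xi^*$. Choose $R>0$ so small that $\Xi(g^*+w)$ is defined and lies in the interior of $\mathcal K$ for all $w\in\mathcal E$ with $|w|\le R$. Put

$$\mathcal C=\{\xi\in\mathcal K:\ |\theta(\xi)|\le R,\ s(\xi)\ge s_0\}.$$

Let $\Psi(\xi)$ be the state of (1) after time $\Theta(\xi)$. This map is continuous.

After normalization to scale one, the states in $\mathcal C$ form a compact set. By Lemma 2.3 and the uniqueness in Step 1, rescaled true rounds converge uniformly to fluid rounds as the scale tends to infinity. So, for $s_0$ large and $\xi\in\mathcal C$,

$$\Psi(\xi)\in\mathcal K,\qquad s(\Psi(\xi))\ge\sqrt\kappa\,s(\xi),\qquad |\theta(\Psi(\xi))-B^{-1}\theta(\xi)|\le(1-\vartheta)R.\tag{10}$$

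For the same reason, (10) holds for the empty states $\xi_0(w)=s_0\cdot\xi^\circ(g^*+w)$ with $|w|\le R$.

In a fluid round from $\mathcal K$ the network is never empty. Hence we may also assume that $\|x\|\ge\nu s(\xi)$ throughout each true round from $\xi\in\mathcal C$, for some $\nu>0$.

If the iterates of $\Psi$ stay in $\mathcal C$, their scales grow at least geometrically. The time elapsed by the end of a round is then at most a constant times the scale of that round, so the solution diverges.

If $N=2$, then $\mathcal E=\{0\}$, and (10) shows that $\mathcal C$ is invariant and contains $\Psi(\xi_0(0))$. Since $\mathcal C$ has nonempty interior, this case is complete.

*Step 3: choice of the initial condition for $N\ge3$.* We use a fixed-point argument of Lyapunov–Perron type. Let $D=\{w\in\mathcal E:|w|\le R\}$ and $\xi_{n+1}(w)=\Psi(\xi_n(w))$. Let $D_n\subseteq D$ be the closed set on which $\xi_1,\dots,\xi_n\in\mathcal C$, with $D_0=D$. On $D_n$, the error

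$$e_n=\theta(\xi_{n+1})-B^{-1}\theta(\xi_n)$$

is continuous and has norm at most $(1-\vartheta)R$. By Tietze's theorem and a radial retraction, it extends continuously to $D$ with the same bound.

The map $w\mapsto-\sum_{n\ge0}B^{n+1}e_n(w)$ is continuous from $D$ to itself, so it has a fixed point $w$ by Brouwer's theorem. Induction using (10) shows that, for all $n$, we have $w\in D_n$ and

$$\theta(\xi_n(w))=-\sum_{k\ge0}B^{k+1}e_{n+k}(w)\in D.$$

The solution from the empty state $\xi_0(w)$ therefore diverges. ∎

*Proof of Theorem 3.4.* The hypotheses imply $c<\lambda<Nc$ and $K>N$. Choose $\sigma>1$ such that $1+\sigma^2+\dots+\sigma^{2(N-1)}=K$, and set

$$t_n=\sigma^n,\qquad h=\frac{a(\sigma-1)}{2(\sigma+1)}.$$

Give route $n$ a pulse on $[t_n,t_{n+1}]$, starting from the score $ht_n^2$. Condition (R3) holds with $\kappa=\sigma^N$. Condition (R1) holds because $\lambda/c<N$ and the $T_n$ increase. The prescribed scores are consistent, since

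$$aT_n^2/2=h(t_{n+1}^2-t_n^2),\qquad KaT_n^2/2=h(t_{n+N}^2-t_n^2).$$

It remains to check (R2), which also gives (F3). The function $Z_n(t)-ht^2$ vanishes at $t_n$, $t_{n+1}$ and $t_{n+N}$. On $[t_n,t_{n+1}]$ it is strictly convex, because $a>2h$. It is therefore negative inside this interval and has positive derivative at $t_{n+1}$.

After $t_{n+1}$, its derivative $L_n-2ht$ is concave until the route empties, and negative from then until $t_{n+N}$. The derivative thus changes sign exactly once, so the function is positive on $(t_{n+1},t_{n+N})$.

The served route consequently lies below the parabola $ht^2$, and the waiting routes lie above it. This proves (R2), and Lemma 3.6 applies. ∎

Multiplying all latencies by a constant is equivalent to changing $\eta$. Thus neither a choice of imitation rate nor a uniform steepening of the latencies prevents divergence. The global convergence theorem of [1, Sec. IV] assumes outflows that are strongly monotone on $[0,\infty)$, and hence unbounded. Theorem 3.4 shows that it does not extend to finite capacities.

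### C. Worst-case loss of capacity

Let $\rho_N$ be the supremum of the numbers $\rho$ with the following property. On every network of $N$ parallel routes satisfying Assumptions 1 and 2, all solutions transfer the demand whenever $\lambda<\rho\,C_{\rm cut}$ and $\eta>0$.

**Corollary 3.7 (*Usable fraction of capacity*).** As $N\to\infty$,

$$\rho_N=(1+o(1))\sqrt{\frac{\ln N}{2N}}.$$

*Proof.* Put $\rho=\omega\sqrt{\ln N/(2N)}$, with $\omega>0$ fixed.

*(Case $\omega<1$.)* Let $\lambda<\rho\,C_{\rm cut}$. If some $c_p\ge\lambda$, Theorem 3.1 applies directly. Otherwise put $q_p=c_p/\lambda<1$. From (6), $a_p\ge\ln(1/q_p)$ and

$$K_pa_p=\lambda^2\sum_j\frac1{\gamma_j}\Big(\frac1{\gamma_j}-\frac1{\gamma_{j-1}}\Big)\le\frac{1-q_p}{q_p^2}.$$

Hence $\hat c_p/\lambda\ge\phi(q_p)$, where

$$\phi(q)=\frac{q^2\ln(1/q)}{1-q}=\int_0^1\frac{q^2\,dt}{t+(1-t)q}.$$

The integrand is increasing and convex in $q$. Jensen's inequality gives

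$$\frac1\lambda\sum_p\hat c_p\ge N\phi\Big(\frac1{N\rho}\Big)\longrightarrow\omega^{-2}>1,$$

so Theorem 3.1 applies for large $N$.

*(Case $\omega>1$.)* Take $\lambda=N\rho$ and $N$ identical routes with the link functions (2). Let the capacities decrease geometrically from $\gamma_0=\lambda$ to $\sqrt{\ln\lambda}$ over $\lceil\ln^2\lambda\rceil$ links, followed by one link of capacity $1$. Then $C_{\rm cut}=N$ and $a=(1+o(1))\ln\lambda$. The last link alone gives $Ka\ge(1-o(1))\lambda^2$. Thus $K\ge(\omega^2-o(1))N>N$ for large $N$, and Theorem 3.4 applies. ∎

## IV. Robust loss of throughput

For $N\ge3$, Theorem 3.4 provides a divergent solution but no open set of them. This section gives two settings in which divergence survives perturbations of the initial condition.

### A. Characterization of safe topologies

Call $\mathcal G$ a *chain* if its nodes can be ordered from $o$ to $d$ so that every link joins consecutive nodes. A chain is thus a series of bundles of parallel links.

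**Theorem 4.1 (*Only chains are safe*).** Let $\mathcal G$ be acyclic, as in Section II.

(i) If $\mathcal G$ is a chain, Assumptions 1 and 2 hold, and $\lambda<C_{\rm cut}$, then for every $\eta>0$ every solution transfers the demand.

(ii) If $\mathcal G$ is not a chain, there are link functions of the form (2) and a demand $\lambda<C_{\rm cut}$ such that, for every $\eta>0$, all solutions from a nonempty open set diverge.

The proof embeds the following three-link network, which we call the *core*.

**Lemma 4.2 (*An unstable core*).** Let route 1 have capacities $(30,20)$, let route 2 be a single link of capacity $25$, and let $\lambda=44$. Then an expanding relay exists.

*Proof.* Formula (6) gives $a_1=29/30$, $K_1-1=599/435$, and $a_2=K_2-1=19/25$. Define the turns by (9). Then

$$\Big(\frac{T_2}{T_1}\Big)^2=\frac{599}{342}>\Big(\frac{44}{20}-1\Big)^2,\qquad \Big(\frac{T_3}{T_2}\Big)^2=\frac{30}{29}\Big(\frac{19}{25}\Big)^2>\Big(\frac{44}{25}-1\Big)^2,$$

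which is (R1). Condition (R3) holds with $\kappa^2=(K_1-1)(K_2-1)=11381/10875>1$.

By (9), $Z_n-Z_{n+1}$ vanishes at both ends of turn $n+1$. Its derivative is initially positive, is concave until route $n$ empties, and is negative afterwards. So the difference is positive inside the turn, which is (R2). ∎

*Proof of Theorem 4.1.* (i) Consider a fluid solution starting from zero. In a chain, (F3) compares only links in the same bundle. The first bundle consists of single-link routes, for which $\hat c_p=c_p$. By the proof of Theorem 3.1 it stays empty, so its total outflow is $\lambda$. By induction every bundle stays empty, and Lemma 2.3 gives the claim.

(ii) *Construction.* If all paths visited the same nodes, $\mathcal G$ would be a chain. So some path visits a node outside another path $P_2$. Take its segment around that node between consecutive visits $o',d'$ to $P_2$. This segment has at least two links, and $o'$ precedes $d'$ on $P_2$ by acyclicity. Substitute it into $P_2$ to obtain a path $P_1$.

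Let $\lambda=44$, and assign capacities as follows.

- The first two links of $P_1$ after $o'$ and the first link of $P_2$ after $o'$ form the core.
- Links outside $P_1\cup P_2$ are *side links*, of capacity $\epsilon\le1$.
- The remaining links are *wide*. Proceeding in topological order, give each a capacity, independent of $\epsilon$, larger than $\lambda$ plus the total capacity entering its tail.

Then $C_{\rm cut}>\lambda$, and the densities of wide links remain bounded.

The *core state* $\xi$ consists of the three core densities and $z_{P_1}-z_{P_2}$. Let $\mathcal K,s,\Theta$ be the objects of Lemma 3.6 for the isolated core. Start the clock at a large time $t_0$, with $\xi$ in the interior of $\mathcal K$ and $t_0<s(\xi)<2t_0$. Let all other densities be below $1$, all link scores be nonnegative and $O(t_0^2)$, and $|b_p|<1$. These data cover an open set of initial conditions $(x,y)$.

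*Side links take little flow.* There is a constant $M$, independent of $\epsilon$, $\eta$ and $t_0$, such that all inflows are at most $M$ and $z_{P_1},z_{P_2}\le Mt^2$ for $t\ge t_0$. Let $e$ be a side link whose tail is on $P_1\cup P_2$. We have

$$\tfrac{d}{dt}x_e^2\le2Mx_e\le2M\epsilon\,\ell_e,\qquad\text{so}\qquad x_e^2\le1+2M\epsilon z_e.$$

If $x_e^2\ge1+4M^2\epsilon t^2$, then $z_e\ge2Mt^2$. Comparison with the continuation along $P_1$ or $P_2$ then gives $r_e\le|\mathcal P|e^{2\eta-\eta Mt^2}$. For large $t_0$, the inflow is below $f_e(1)$, and $x_e$ decreases.

Hence $x_e^2\le1+4M^2\epsilon t^2$ at all times. For large $t_0$, the mass entering $e$ by time $t$ is at most $x_e(t)+\epsilon t=O(\sqrt\epsilon\,t)$.

*The core follows its relay.* Divide time into rounds of length $\Theta(\xi)$. As long as the scale grows by a factor of at least $\sqrt\kappa$ per round, each round begins at a time at most $M's(\xi)$. Here $M'$ depends only on the core.

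We claim the following. For every $\delta>0$ there is an $\epsilon$ such that, for every $\eta$ and all sufficiently large $t_0$, each such round from $\mathcal K$ stays within $\delta$ of the fluid round of the isolated core, after rescaling by $s(\xi)$. Once $\delta$ is small, Step 2 of Lemma 3.6 applies to successive rounds and proves divergence.

Suppose the claim fails for some $\delta$. For each $\epsilon$, apply Lemma 2.3 to failing rounds with $t_0\to\infty$. Their rescaled initial states are bounded, because they begin by time $M's(\xi)$. We obtain a fluid solution on $\mathcal G$ whose core deviates by at least $\delta$. Its wide links are empty, and the side links exchange mass $O(\sqrt\epsilon)$ with $P_1\cup P_2$ during the round.

Consider a time at which $Z_{P_1}>Z_{P_2}$, and let $u$ be the inflow to the first link of $P_1$ after $o'$. Some link of $P_1$ after $o'$ does not begin a shortest path, and so receives no flow by (F3). Applying (4) along $P_1$ shows that side links must remove at least $\min\{u,20\}$ from $P_1$, at almost every such time. The integral of $u$ over these times is therefore $O(\sqrt\epsilon)$. The same holds with $P_1$ and $P_2$ exchanged.

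As $\epsilon\to0$, a subsequence of these core trajectories thus converges to a fluid solution of the isolated core. It starts in $\mathcal K$ and deviates by at least $\delta$, contradicting the uniqueness in Step 1 of Lemma 3.6. ∎

### B. Collapse under steeper latencies

We now drop Assumption 2 at the bottlenecks. We use the outflows $f_i(x)=C_i(1-e^{-x})$, which are among the examples in [1]. For these outflows, the latency $1/(1-f_i/C_i)$ of Davidson [17] equals $e^x$.

**Theorem 4.3 (*Collapse on an open set*).** Let $0<c_0<\lambda$, $0<c<C<\lambda/2$, and $N\ge1$. Consider parallel routes $0,\dots,N$, where route 0 is a single link of capacity $c_0$ and each other route has capacities $(C,c)$. Let $f_i(x)=C_i(1-e^{-x})$ on all links. Let $\ell_i(x)=e^x$ on the second links of routes $1,\dots,N$, and $\ell_i(x)=1+x/C_i$ elsewhere.

Then, for every $\eta>0$, there is a nonempty open set of initial conditions for which the time-averaged flow delivered to $d$ converges to $c_0$.

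*Proof.* Put $\mu=\lambda/C>2$. Take $b=0$ and $w_p=z_p-z_0$, so that $y_p=y_0e^{-\eta w_p}$.

Fix $\delta>0$ with $C(1-e^{-\delta})\le c/2$. Call a route $p\ge1$ *clear* if its two densities are below $\delta$ and $1$, respectively. Under a sufficiently small inflow, a clear route stays clear, and a route holding mass $W$ becomes clear in time $O(1+W)$.

Start the clock at a large time $t_0$, from the open set in which routes $1,\dots,N$ are clear and

$$|x_0-(\lambda-c_0)t_0|<1,\qquad \big|w_p-t_0^{\,2(\mu/2)^{p/N}}\big|<1\quad(1\le p\le N).$$

An *episode* of route $p$ begins at a time $\tau$ at which $w_p$ falls to $\sqrt\tau$. It lasts $S\ln\tau$, for a large constant $S$. We work on the maximal interval on which $x_0\ge(\lambda-c_0)t/2$ and episodes of different routes do not overlap. On this interval, $\ell_0\asymp t$.

*Step 1: comparison with fluid queues.* A link with inflow $u$ satisfies $\frac{d}{dt}e^x=(u-C_i)e^x+C_i$. Let $X$ be the fluid queue with the same inflow and initial value. Solving this linear equation and comparing with (5) gives, after a time $t'$,

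$$0\le x-X\le\ln(1+C_it').$$

The cumulative outflows differ by the same amount. Put $\Lambda=\ln\ln\tau$. During an episode, both densities of the route are therefore within $O(\Lambda)$ of those of an initially empty fluid route with the same inflow.

*Step 2: one episode.* Let $t'$ be the time since $\tau$, and let $T=\ln\tau/(C-c)$. The route starts clear, so $\ell_p=O(1)$ for $t'\le1$. Hence $w_p<-\sqrt\tau$ at $t'=1$.

While $w_p\le-\sqrt\tau$, all other routes receive an exponentially small flow. The cumulative inflow of route $p$ is then $\lambda t'+O(1)$, and its densities are

$$(\lambda-C)t'+O(\Lambda)\qquad\text{and}\qquad(C-c)t'+O(\Lambda).\tag{11}$$

For a large constant $M$, this gives $\ell_p<\ell_0$ when $t'\le T-M\Lambda$. So $w_p$ keeps decreasing, and (11) remains valid, up to that time.

The first link then holds a mass of order $\ln\tau$. Whatever its further inflow, the second estimate in (11) persists until $T+M\Lambda$, with a constant independent of $M$. For large $M$, we get $\ell_p\ge\tau\ln^2\tau$ during the last unit of this period. The integral of $\ell_0$ over the whole episode is only $O(\tau\ln\tau)$. Hence $w_p\ge\tau$ from $T+M\Lambda$ until the episode ends.

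The cumulative inflow thus differs by $O(\Lambda)$ from that of a pulse of length $T$. For this pulse, the second fluid queue peaks at time $\mu T$ with value $\mu\ln\tau$. Densities are Lipschitz in time, so $\int\ell_p=\tau^\mu e^{O(\Lambda)}$ over the episode. For $S$ large, the episode ends with the route clear and

$$w_p=\tau^\mu e^{O(\Lambda)}.$$

*Step 3: spacing of episodes.* Between its episodes, route $p$ has inflow at most $\lambda e^{-\eta\sqrt t}$ and stays clear, so $-\dot w_p\asymp t$. Since $\mu>2$, its next episode begins at a time $\tau'$ with $\ln\tau'=(\mu/2)\ln\tau+O(\Lambda)$. Equivalently,

$$\ln\ln\tau'=\ln\ln\tau+\ln(\mu/2)+O\Big(\frac{\ln\ln\tau}{\ln\tau}\Big).$$

The values of $\ln\tau$ grow geometrically, so the sum of these errors tends to zero as $t_0\to\infty$. The first episode of route $p$ has $\ln\tau=(\mu/2)^{p/N}\ln t_0+O(1)$. The $n$th episode overall therefore satisfies

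$$\ln\ln\tau_n=\ln\ln t_0+\frac nN\ln\frac\mu2+o(1),$$

uniformly in $n$ as $t_0\to\infty$. For large $t_0$, episodes cannot overlap.

Routes $1,\dots,N$ receive a total mass of $O(1)+O(\sum_{\tau_n\le t}\ln\tau_n)=O(\ln t)$ by time $t$. Consequently $x_0\ge(\lambda-c_0)t-O(\ln t)$. Neither condition defining the maximal interval can fail, so that interval is $[t_0,\infty)$. The outflow of route 0 tends to $c_0$, while the other routes deliver only $O(\ln t)$ in total. ∎

Here $C_{\rm cut}=c_0+Nc$, and both $c_0$ and $N$ are free. The load $\lambda/C_{\rm cut}$ and the delivered fraction $c_0/\lambda$ can therefore be made arbitrarily small together. This happens even though each of the routes $1,\dots,N$ attracts almost all the demand infinitely often.

## V. Numerical examples

Consider $N$ identical routes with capacities $(C,1)$, under Assumptions 1 and 2. At $\lambda=C^2$, formula (6) gives $K=(C+C^3)/2$. When $N$ equals this number, Theorems 3.1 and 3.4 place the threshold exactly at $\lambda=C^2$.

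| $C$ | $N=C_{\rm cut}$ | Threshold demand | Usable fraction |
|---|---|---|---|
| 2 | 5 | 4 | 80% |
| 3 | 15 | 9 | 60% |
| 5 | 65 | 25 | 38% |
| 10 | 505 | 100 | 20% |

The first row describes five roads that each narrow from two lanes to one. At $\lambda=4.5$, or 90% of capacity, we have $K=5.75$ and $\kappa\approx1.18$. The queues of the relay grow by about 18% per round. With the signal of Remark 3.3, the same network transfers every demand below 5.

## VI. Conclusions

The existence of an equilibrium does not ensure that imitation delivers the demand. With queueing delays as latencies, the guaranteed throughput of identical parallel routes is set by an explicit effective capacity. It is independent of the imitation rate and can be a vanishing fraction of the min-cut capacity. Among acyclic topologies, only chains are free of such a loss.

These are worst-case results. The divergent solutions we construct start from very uneven path preferences, and we do not show that typical initial conditions diverge. It remains open whether an open set can diverge at arbitrarily low load under Assumption 2. The exact threshold for non-identical routes and general networks is also open, as is an extension of the corrective signal of Remark 3.3 beyond parallel routes.
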